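# A backtracking proximal bundle method and the exponential cost of inexact lower-level solutions in nonconvex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite programs over a compact convex set whose objective and constraint functions are differentiable, with curvature between $-\rho$ and $\beta$, where $\beta\ge\rho>0$. The lower-level maximization is solved only up to an error $\sigma$. We show that the cost of reaching a Fritz John residual $\varepsilon$ is governed by $\kappa=\rho\sigma/\varepsilon^2$. From a feasible start, a deterministic bundle method that does not know $\sigma$ reaches this residual, with feasibility and activity tolerance $2\sigma+\varepsilon^2/(50\rho)$. It uses $2^{O(\kappa)}$ queries, up to a dimension-free polynomial factor. Conversely, for large $\kappa$ and any tolerance, every randomized algorithm needs $2^{\Omega(\kappa)}$ queries in the worst case if $\beta\ge\rho\sqrt\kappa$, and $2^{\Omega(\kappa/\log\kappa)}$ queries for every $\beta\ge\rho$. For tolerances of order $\sigma$, the hard problems have dimension polynomial in $\kappa$.

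**Keywords** Semi-infinite programming · Nonconvex optimization · Inexact oracle · Proximal bundle method · Oracle complexity

**Mathematics Subject Classification** 90C34 · 90C26 · 90C60

## 1 Introduction

The subject of this paper is the semi-infinite program (SIP)

$$
\min_{x\in\mathcal X}\ f(x)\qquad\text{s.t.}\qquad c(x):=\max_{v\in V}g(x,v)\le 0, \tag{1.1}
$$

where $\mathcal X\subset\mathbf R^n$ is compact and convex and $V$ is compact. The functions $f$ and $g(\cdot,v)$ are differentiable with curvature in $[-\rho,\beta]$, so $c$ is in general neither smooth nor convex. Robust design problems have this form, and so do minimax problems after an epigraph reformulation.

Evaluating $c$ is a global optimization problem, called the lower-level problem. In practice a solver returns an index whose value falls short of $c(x)$ by at most some $\sigma$, often unknown. We ask how much stationarity can be obtained with such a solver, and at what cost.

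For convex problems, bundle methods tolerate bounded errors and return solutions whose accuracy is of the order of the error [8,12,13]. Nonconvex bundle methods with inexact information were developed in [10,18]. Lv, Pang and Meng [16] treated nonconvex constraints, and applied their method to (1.1) with lower-level solutions of fixed accuracy. Their analysis is asymptotic and assumes that a convexification parameter stays bounded. Its final accuracy depends on the subgradient error, which in (1.1) need not be small when $\sigma$ is small: consider $c(x)=\max\{x,-x\}$ near $0$.

The closest quantitative result is due to Jin, Netrapalli and Jordan [11]. For $\beta$-smooth minimax problems, gradient descent with a $\sigma$-accurate maximizer reduces the gradient of a Moreau envelope to order $\sqrt{\beta\sigma}$. The complexity bounds for nonconvex SIP in [17] use increasingly accurate inner solutions. Exchange methods [3] keep all returned indices and can reach any Fritz John residual at fixed $\sigma$, but their usual termination bound is a covering number, exponential in the dimension. The exponential lower bounds in [2,6] concern first-order equilibria of min-max problems when no lower-level solver is available.

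We determine what happens below the level $\sqrt{\rho\sigma}$. Let $\varepsilon$ be the required residual and put

$$
\kappa:=\rho\sigma/\varepsilon^2 .
$$

- From a feasible start, $2^{O(\kappa)}$ queries suffice, up to a dimension-free polynomial factor, with feasibility and activity tolerance $2\sigma+\varepsilon^2/(50\rho)$ (Theorem 5.1). From an infeasible start, the method may instead end at an approximate stationary point of $c$.
- For large $\kappa$, randomized algorithms need $2^{\Omega(\kappa)}$ queries if $\beta\ge\rho\sqrt\kappa$, and $2^{\Omega(\kappa/\log\kappa)}$ queries for every $\beta\ge\rho$ (Theorem 6.1). This holds for any tolerance, with exact values and gradients of $g$, and with a deterministic solver that always returns a local maximizer.

Thus improving on $\sqrt{\rho\sigma}$ by a factor $R$ is possible, and it costs $2^{\Theta(R^2)}$ queries on the class specified in Corollary 6.1. When $\beta=\rho$, a logarithmic gap in the exponent remains. Our class of functions is narrower than the lower-$C^1$ class of [16], and we use the fact that a returned constraint can be evaluated again at other points.

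Sect. 2 gives the assumptions and the oracle. Sect. 3 states the algorithm, Sect. 4 counts its steps, and Sect. 5 proves the upper bound. The lower bound is proved in Sect. 6.

## 2 Background, assumptions and notation

The Euclidean norm is $\|\cdot\|$, and $B_r(0)$ is the closed ball of radius $r$. We write $t_+=\max\{t,0\}$ and $N_{\mathcal X}(x)$ for the normal cone. The letter $C$ denotes absolute constants.

### 2.1 Background and assumptions

**Assumption 1** The function $g$ is continuous. There are constants $0<\rho\le\beta$ and $L$ such that every $\varphi\in\{f\}\cup\{g(\cdot,v):v\in V\}$ is differentiable, has $\|\nabla\varphi\|\le L$ on $\mathcal X$, and satisfies

$$
-\frac\rho2\|z-y\|^2\le\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle\le\frac\beta2\|z-y\|^2\qquad(y,z\in\mathbf R^n). \tag{2.1}
$$

Twice continuously differentiable data satisfy this assumption after multiplication by a cutoff function equal to one near $\mathcal X$.

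**Definition 2.1** A point $x\in\mathcal X$ is an *$(\varepsilon,\eta)$-Fritz John (FJ) point* if $c(x)\le\eta$ and there are finitely many $v_j\in V$ with $g(x,v_j)\ge-\eta$, nonnegative weights $\lambda_0,\lambda_j$ of sum one, and $w\in N_{\mathcal X}(x)$ such that

$$
\Big\|\lambda_0\nabla f(x)+\sum_j\lambda_j\nabla_xg(x,v_j)+w\Big\|\le\varepsilon. \tag{2.2}
$$

Under a constraint qualification this is an approximate KKT condition. Suppose that all convex combinations of the $\nabla_xg(x,v_j)$ are at distance at least $\gamma>\varepsilon$ from $-N_{\mathcal X}(x)$. Then $\varepsilon\ge(1-\lambda_0)\gamma-\lambda_0L$, so $\lambda_0\ge(\gamma-\varepsilon)/(\gamma+L)$.

### 2.2 Available information

A *query* at $y\in\mathcal X$ is of one of two kinds.

- An *evaluation* returns the values and gradients of $f$ at $y$ and of $g$ at $(y,v)$, for a $v\in V$ chosen by the algorithm.
- A *solver call* returns an index $v(y)\in V$ with

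$$
g(y,v(y))\ge c(y)-\sigma. \tag{2.3}
$$

For the upper bound, nothing else is required of the solver. Its answers may depend on the history, and $\sigma\ge0$ is unknown.

## 3 Defining the algorithm

Given $\varepsilon>0$, set

$$
\theta:=\frac{\varepsilon^2}{100\rho},\qquad \xi:=\frac{\varepsilon^2}{100\beta}\le\theta,\qquad \delta:=4\sqrt{\theta/\rho}. \tag{3.1}
$$

### 3.1 The model

Let $x^k$ be the stability center and $\hat c^k=g(x^k,v(x^k))$ the constraint value observed there. As in [13,16,19], we use an improvement function:

$$
h_k(y):=\begin{cases}\max\{f(y)-f(x^k),\,c(y)\},&\hat c^k\le0,\\ c(y)-\hat c^k,&\hat c^k>0.\end{cases}
$$

It is the maximum of its *components*. These are the functions $g(\cdot,v)-\hat c^k_+$ and, if $\hat c^k\le0$, the function $f-f(x^k)$. By (2.3), $h_k(x^k)\le\sigma$.

A bundle element consists of a component $\varphi_j$ and a point $y^j\in\mathcal X$. It defines the cut

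$$
q_j(z):=\varphi_j(y^j)+\langle\nabla\varphi_j(y^j),z-y^j\rangle-\frac\rho2\|z-y^j\|^2 .
$$

These are the cuts of the redistributed method [9] with a fixed convexification parameter. By (2.1), $q_j\le\varphi_j$ on $\mathbf R^n$. The model and its envelope are

$$
\Psi(z):=\max\Big\{-2\theta,\ \max_jq_j(z)\Big\},\qquad E(a):=\min_{z\in\mathcal X}\big\{\Psi(z)+\rho\|z-a\|^2\big\}. \tag{3.2}
$$

The minimization requires no queries, and its objective is $\rho$-strongly convex. Its solution $P(a)$ therefore satisfies

$$
\Psi(z)+\rho\|z-a\|^2\ge E(a)+\frac\rho2\|z-P(a)\|^2\qquad(z\in\mathcal X). \tag{3.3}
$$

Moreover, $E\ge-2\theta$ and $E(x^k)\le\Psi(x^k)\le\sigma$.

### 3.2 Backtracking proximal bundle method

Envelopes are a standard measure of progress for weakly convex functions [7]. The difficulty here is that the solver may reveal a constraint long after it first mattered, and so undo earlier progress. The next lemma shows that a proximal step can be undone only if the envelope rises at the point from which the step was taken.

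**Lemma 3.1** *Let $\Psi\le\Psi'$ be two models, with associated maps $E,P$ and $E',P'$. Let $a'=P(a)$ and $\|a'-a\|\ge\delta$. If $E'(a)\le E(a)+\theta$, then $E'(a')\le E(a)-\theta$.*

*Proof* Put $y=P'(a)$. By (3.3),

$$
E(a)+\theta\ge E'(a)\ge\Psi(y)+\rho\|y-a\|^2\ge E(a)+\frac\rho2\|y-a'\|^2 .
$$

Hence $\|y-a'\|\le\sqrt{2\theta/\rho}\le3\delta/8$ and $\|y-a\|\ge5\delta/8$. Using $y$ as a candidate for $E'(a')$ gives

$$
E'(a')\le E'(a)-\rho\|y-a\|^2+\rho\|y-a'\|^2\le E(a)+\theta-\frac{\rho\delta^2}4=E(a)-3\theta.\qquad\square
$$

The algorithm keeps a chain of prox-centers $a_0=x^k,a_1,\dots,a_s$, called *anchors*, with recorded envelope values $m_0,\dots,m_s$.

**Algorithm 3.1**

**Step 0 Initialization.** Choose $x^0\in\mathcal X$, obtain $\hat c^0$, and set $k=0$.

**Step 1 New center.** Empty the bundle, and set $s=0$ and $a_0=x^k$.

**Step 2 Backtracking and trial point.** While $s\ge1$ and $E(a_s)>m_{s-1}-\theta$, delete $a_s$ and decrease $s$ by one. Then set $y=P(a_s)$, $m_s=E(a_s)$ and $J=\{j:q_j(y)=\Psi(y)\}$.

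**Step 3 Oracle call.** Obtain $v(y)$. Evaluate at $y$ the component of $v(y)$, the objective component if there is one, and the $\varphi_j$ with $j\in J$. Let $\varphi$ be one of these with the largest value.

**Step 4 Tests.** Apply the first rule whose condition holds.

- *Serious step.* If $\varphi(y)\le-\theta$, set $x^{k+1}=y$ and $\hat c^{k+1}=g(y,v(y))$, increase $k$, and go to Step 1.
- *Null step.* If $\varphi(y)>\Psi(y)+\xi$, add $(\varphi,y)$ to the bundle and go to Step 2.
- *Forward step.* If $\|y-a_s\|>\delta$, set $a_{s+1}=y$, increase $s$, and go to Step 2.
- *Stop.* Otherwise return $y$.

An *iteration* is one pass through Steps 2–4. The only parameters are $\varepsilon$, $\rho$ and $\beta$.

## 4 Analysis of the steps

Assumption 1 and (2.3) are in force in this section.

### 4.1 Serious steps

Put $\Delta:=c(x^0)_++\max_{\mathcal X}f-\min_{\mathcal X}f$.

**Lemma 4.1** *There are at most $\Delta/\theta+2$ stability centers. If $c(x^0)\le0$, then $\hat c^k\le0$ for all $k$.*

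*Proof* We have $\hat c^0\le c(x^0)$, and a serious step gives $\hat c^{k+1}\le\hat c^k_+-\theta$. So the centers with $\hat c^k>0$ come first and number at most $c(x^0)_+/\theta+1$. A serious step from any other center decreases $f$ by at least $\theta$. $\square$

### 4.2 Consecutive null and forward steps

Fix a stability center. The value $m_i$ changes only while $a_i$ is the last anchor. Hence at the end of every Step 2,

$$
m_0\le\sigma,\qquad m_i\le m_{i-1}-\theta\quad(1\le i\le s),\qquad m_s\ge-2\theta. \tag{4.1}
$$

For $i<s$, the pair $(m_i,a_{i+1})$ equals $(E(a_i),P(a_i))$ for the model in use when $a_{i+1}$ was created, and $\|a_{i+1}-a_i\|>\delta$. Define

$$
\bar L:=L+2\sqrt{\rho(\sigma+2\theta)},\qquad \zeta:=\frac{\rho\xi^2}{8\bar L^2}.
$$

Since $\bar L^2\ge8\rho\xi$, we have $\zeta\le\xi/2$.

**Lemma 4.2** *A null step increases $E(a_s)$ by at least $\zeta$.*

*Proof* Let $q$ be the new cut. By (4.1), $\rho\|y-a_s\|^2=m_s-\Psi(y)\le\sigma+2\theta$. So at $y$ the convex function $q+\rho\|\cdot-a_s\|^2$ has gradient of norm at most $\bar L$ and value greater than $m_s+\xi$. Let $z\in\mathcal X$ and $t=\|z-y\|$. With (3.3), the objective of the new subproblem at $z$ is at least

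$$
m_s+\max\{\rho t^2/2,\ \xi-\bar Lt\}.
$$

The maximum is at least $\xi/2$ if $t\le\xi/(2\bar L)$, and at least $\zeta$ otherwise. $\square$

**Theorem 4.1** *At most $1+12(\theta/\zeta)\,2^{\sigma/\theta}$ iterations use the same stability center.*

*Proof* We read the chain as a binary counter. At the end of Step 2, let

$$
w_i:=2^{m_i/\theta},\qquad W:=\sum_{i=0}^sw_i .
$$

By (4.1), $w_i\ge1/4$, $w_i\le w_{i-1}/2$ and $W\le2^{1+\sigma/\theta}$. It suffices to show that $W$ grows by at least $\zeta/(6\theta)$ from one iteration to the next. Note that $\zeta/(6\theta)\le1/4$.

After a forward step the model is unchanged. By Lemma 3.1 with $\Psi'=\Psi$, the new anchor survives Step 2. It adds at least $1/4$ to $W$.

Suppose that a null step is followed by no deletion. By Lemma 4.2, $W$ grows by at least $(2^{\zeta/\theta}-1)/4\ge\zeta/(6\theta)$.

Finally, suppose that a null step is followed by the deletion of exactly $a_{i+1},\dots,a_s$. The new model has $E(a_{i+1})>m_i-\theta$, so Lemma 3.1 gives $E(a_i)>m_i+\theta$. Thus $w_i$ at least doubles. In terms of the old values, the deleted terms have sum

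$$
\sum_{j=i+1}^sw_j\le\sum_{j=i+1}^s(w_{j-1}-w_j)=w_i-w_s .
$$

Hence $W$ grows by at least $w_s\ge1/4$. $\square$

## 5 Convergence results

**Theorem 5.1** *Suppose that Assumption 1 and (2.3) hold, and let $\eta=2\sigma+\varepsilon^2/(50\rho)$. Algorithm 3.1 stops after*

$$
T\le C\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(1+\frac{L^2}{\varepsilon^2}\Big)\Big(\frac\beta\rho\Big)^2\,2^{101\kappa} \tag{5.1}
$$

*iterations, having made $T+1$ solver calls and $O(T^2)$ evaluations. Its output $y$ satisfies (2.2) with indices $v_j$ from the bundle, and one of the following holds.*

(i) *These indices show that $y$ is an $(\varepsilon,\eta)$-FJ point.*

(ii) *The point $y$ is infeasible and approximately stationary for $c$: we have $c(y)>\eta$, $\lambda_0=0$, and $g(y,v_j)\ge c(y)-\eta$ for all $j$.*

*If $x^0$ is feasible, then* (i) *holds.*

*Proof* By (3.1),

$$
\frac\sigma\theta=100\kappa,\qquad\frac\theta\zeta=800\Big(\frac\beta\rho\Big)^2\frac{\bar L^2}{\varepsilon^2},\qquad\frac{\bar L^2}{\varepsilon^2}\le\frac{2L^2}{\varepsilon^2}+8\kappa+1 .
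$$

Lemma 4.1, Theorem 4.1 and $1+\kappa\le2^{1+\kappa}$ give (5.1). The bundle never has more than $T$ elements, which bounds the number of evaluations.

At termination, $\Psi(y)\ge\varphi(y)-\xi>-2\theta$, so the constant piece of the model is inactive. Optimality in (3.2) gives convex weights $(\lambda_j)_{j\in J}$ and $w\in N_{\mathcal X}(y)$ with

$$
\Big\|\sum_{j\in J}\lambda_j\nabla q_j(y)+w\Big\|=2\rho\|y-a_s\|\le2\rho\delta=\frac{4\varepsilon}5 .
$$

For $j\in J$, the function $u=\varphi_j-q_j$ is nonnegative, and $u(y)\le\varphi(y)-\Psi(y)\le\xi$. By (2.1) and $\rho\le\beta$,

$$
0\le u(z)\le\xi+\langle\nabla u(y),z-y\rangle+\beta\|z-y\|^2\qquad(z\in\mathbf R^n).
$$

Minimizing the right side gives $\|\nabla u(y)\|\le2\sqrt{\beta\xi}=\varepsilon/5$. Replacing each $\nabla q_j(y)$ by $\nabla\varphi_j(y)$ proves (2.2), where $\lambda_0$ is the total weight of the objective component.

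Put $\tau=\Psi(y)+\hat c^k_+>-2\theta$. Every constraint represented in $J$ has $g(y,v_j)\ge\tau$. Also $g(y,v(y))\le\tau+\xi$, so $c(y)\le\tau+\theta+\sigma$. Recall that $\eta=2\sigma+2\theta$.

If $\hat c^k\le0$, then $\tau\le m_s\le\sigma$, and (i) follows. If $\hat c^k>0$, then $\lambda_0=0$, and (i) or (ii) holds according as $c(y)\le\eta$ or $c(y)>\eta$. The last assertion follows from Lemma 4.1. $\square$

For $\sigma=0$ and $\beta=\rho$, the leading term of (5.1) is $\rho\Delta L^2/\varepsilon^4$. This is the order obtained in [15] and shown in [14] to be optimal for black-box weakly convex minimization.

If $f$ and all $g(\cdot,v)$ are convex and a bound $\sigma>0$ is known, we may take $\rho=\min\{\beta,\varepsilon^2/\sigma\}$. Then $\kappa\le1$, the bound is polynomial, and $\eta=O(\sigma+\varepsilon^2/\beta)$. The exponential factor therefore needs both nonconvexity and inexactness.

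## 6 Worst-case examples

**Theorem 6.1** *There are absolute constants $c_*,\kappa_0>0$ with the following property. Let $\beta\ge\rho>0$, $\varepsilon>0$, $\eta\ge0$ and $\kappa=\rho\sigma/\varepsilon^2\ge\kappa_0$. Put*

$$
K=\begin{cases}\lfloor c_*\kappa\rfloor,&\text{if }\beta\ge\rho\sqrt\kappa\quad\text{(case I)},\\ \lfloor c_*\kappa/\ln\kappa\rfloor,&\text{otherwise}\quad\text{(case II)}.\end{cases}
$$

*Consider any randomized algorithm that makes at most $2^K-2$ queries. There are a problem satisfying Assumption 1, a feasible starting point and a solver satisfying (2.3) for which it returns an $(\varepsilon,\eta)$-FJ point with probability at most $2^{2-K}$.*

*In this problem $f$ is linear and $V$ is a cube. The dimensions of $\mathcal X$ and $V$, and the ratios $L/\varepsilon$ and $\rho\Delta/\varepsilon^2$, are bounded by a fixed polynomial in $\kappa+\rho\eta/\varepsilon^2$. The solver's answer depends only on the query point and is a local maximizer of the lower-level problem.*

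We construct $2^K$ constraints that share a descent direction until a final hidden coordinate is found. An error of order $K$ then lets the solver disclose them one at a time. We work in normalized units, take $K$ larger than a suitable absolute constant, and rescale at the end. Set

$$
(\Lambda,M,\Gamma)=(\sqrt K,\,8,\,1)\ \text{ in case I},\qquad(\Lambda,M,\Gamma)=(1,\,8\sqrt K,\,\sqrt{\ln K})\ \text{ in case II}.
$$

In both cases $\Lambda M=8\sqrt K$ and $\Lambda M^2\le64K$.

### 6.1 A tree of constraints

The following auxiliary function is needed for case II. It favors square-root growth of coordinates along a path, as in Bourgain's embedding of trees [4]. For $0\le j\le K$ and $z,w\in\mathbf R^j$, let

$$
\psi(w)=\min\Big\{K+1,\ \min_{1\le k\le j}\big(k+\tfrac12(w_k)_+^2\big)\Big\},\qquad\Phi(z)=\min_w\big\{\|w-z\|^2-\psi(w)\big\}.
$$

**Lemma 6.1** *The function $\Phi$ takes values in $[-K-1,0]$ and is nonincreasing in each coordinate. Its gradient is $6$-Lipschitz, and $\|\nabla\Phi\|_1\le\sqrt{2K}$. Suppose that $m\le j$, that $z_1,\dots,z_m>0$, and that*

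$$
k+2z_k^2<m+1\quad\text{for some }k\le m. \tag{6.1}
$$

*Then $\sum\partial_k\Phi(z)/z_k\le-1$, where the sum is over all $k\le m$ with $z_k\le\sqrt{2K}$.*

*Proof* The bounds on $\Phi$ follow from $0\le\psi\le K+1$. Since $\frac12\|w\|^2-\psi(w)$ is convex, the minimizer $w=w(z)$ is unique and $2$-Lipschitz in $z$. Hence $\nabla\Phi(z)=2(z-w)$ is $6$-Lipschitz.

Optimality gives convex weights $\lambda_0,\dots,\lambda_j$, supported on the terms attaining $\psi(w)$, such that

$$
\partial_k\Phi(z)=2(z_k-w_k)=-\lambda_k(w_k)_+\qquad(1\le k\le j).
$$

Here $\lambda_0$ belongs to the constant term. It follows that $z_k\le w_k$ and $(w_k)_+\le2(z_k)_+$. If $\lambda_k>0$, then $(w_k)_+\le\sqrt{2K}$. This proves monotonicity and the gradient bound.

Under (6.1) we have $\psi(w)<m+1$, so $\lambda_1+\dots+\lambda_m=1$. Each $k$ with $\lambda_k>0$ occurs in the sum and contributes at most $-\lambda_k$. $\square$

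Take the complete binary tree of depth $K$, and number its leaves $1,\dots,N$ from left to right, where $N=2^K$. Give the number $i$ to the lowest common ancestor of leaves $i$ and $i+1$. Leaves in the left subtree of node $i$ then have numbers at most $i$. Leaves and nodes in its right subtree have numbers greater than $i$.

Node $i$ carries two variables $p_i,r_i$. We collect them in $y\in\mathbf R^{2N-2}$ and put $r_N:=0$. Let $\mathcal L_\ell$ and $\mathcal R_\ell$ list, starting from the root, the nodes at which the path to leaf $\ell$ turns left and right. With $\omega(t)=\int_0^{t_+}\min\{u,M\}\,du$, define

$$
\begin{aligned}
A(p)&=\omega(9-p)+\Lambda\,\omega(p-M),\qquad B(p,r)=\omega(3-r)+\Lambda\,\omega(p-r-2),\\
F_\ell(y)&=\sum_{i\in\mathcal L_\ell}A(p_i)+\sum_{i\in\mathcal R_\ell}B(p_i,r_i)+\Phi\big((p_i)_{i\in\mathcal L_\ell}\big)-r_\ell,\\
S_\ell(y)&=\frac12\sum_{i=\ell}^{N-1}(r_i-1)_+^2,\qquad G_\ell=F_\ell-S_\ell .
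\end{aligned}
$$

The function $\omega$ is convex, nondecreasing and $M$-Lipschitz, and $0\le\omega(t)\le t_+^2/2$. Each $F_\ell$ depends on at most $2K$ coordinates and has curvature in $[-6,9\Lambda]$. For large $K$,

$$
F_\ell(0)\le41K,\qquad\|\nabla F_\ell\|_1\le K^2,\qquad G_N\ge-K-1. \tag{6.2}
$$

**Lemma 6.2** *If $r_{N-1}<2$, there is a vector $d$ with at most $2K$ nonzero entries such that*

$$
\langle\nabla G_\ell(y),d\rangle\le-1\ \text{ for all }\ell,\qquad\|d\|\le C\Gamma,\qquad\|d\|_1\le K,\qquad\langle d,y\rangle\le3K .
$$

*Proof* Walk down from the root. At node $i$, turn right if $r_i\ge2$, and turn left if $r_i<2$ and $p_i\ge8$. Otherwise end the walk and call it *blocked*. Let $z_k$ be the value of $p_i$ at the $k$th left turn. In case II, also end the walk just after its $m$th left turn if (6.1) holds, and call it *crowded*. Since $r_{N-1}<2$, the walk does not reach leaf $N$.

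Write $e(p_i),e(r_i)$ for the coordinate vectors. Every term of every $G_\ell$ has nonpositive derivative along $e(r_i)$. The same is true along $e(p_i)+e(r_i)$ when $p_i<M$. Let $d$ be the sum of the following positive multiples of such vectors:

(a) $2e(r_i)/(\Lambda\min\{p_i,M\})$ for each left turn $i$;

(b) $(e(p_i)+e(r_i))/p_i$ for each left turn $i$ with $p_i<M$;

(c) $e(r_{i^*})/(r_{i^*}-1)$ for the last right turn $i^*$, if there is one;

(d) $e(p_i)+e(r_i)$ if the walk is blocked at $i$, or $e(r_\ell)$ if it reaches leaf $\ell$.

For each leaf $\ell$, it suffices to find one part of $d$ along which $G_\ell$ has derivative at most $-1$.

- Suppose that the path to $\ell$ leaves the walk at a left turn $i$ of the walk. Then $i\in\mathcal R_\ell$ and $p_i-r_i-2\ge p_i/2$. Hence $\partial B/\partial r\le-\frac\Lambda2\min\{p_i,M\}$, and (a) suffices.
- Suppose that it leaves at a right turn $i$ of the walk. Then $\ell\le i\le i^*$, so $S_\ell$ contains the term for $i^*$, and (c) suffices.
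- Suppose that it contains the whole walk. If the walk is blocked at $i$, then $\omega'(9-p_i)\ge1$ and $\omega'(3-r_i)\ge1$, and (d) suffices. If the walk reaches $\ell$, use (d) and the term $-r_\ell$. If it is crowded, use (b) and Lemma 6.1, noting that $\sqrt{2K}<M$ in case II.

Each left turn contributes at most $2$ to $\langle d,y\rangle$ and at most $1/2$ to $\|d\|_1$. Part (c) contributes at most $2$ and $1$. Part (d) contributes at most $10$ and $2$; here we use that a walk reaching leaf $\ell$ turned left at node $\ell$, so $r_\ell<2$. This proves the last two bounds. Only nodes of the walk occur in $d$, which bounds its support.

In case I, part (b) is empty and part (a) has norm at most $1/4$, so $\|d\|\le3$. In case II, let $m$ be the number of left turns. The walk was not crowded after turn $m-1$, so $2z_k^2\ge m-k$ for $k<m$. Therefore

$$
\sum_{k\le m}\min\{z_k,M\}^{-2}\le\frac K{M^2}+\frac1{64}+\sum_{k<m}\frac2{m-k}\le C\ln K,
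$$

and $\|d\|\le C\sqrt{\ln K}$. $\square$

### 6.2 The inexact solver

Let $U_t$ consist of the coordinates $r_i$ with $i\le t$ and the coordinates $p_i$ of all ancestors of the leaves $1,\dots,t$. Put $U_0=\emptyset$. Call $y$ *$t$-quiet* if all its coordinates outside $U_{t-1}$ have absolute value at most $1$. Every $y$ is $N$-quiet. Let $t(y)$ be the least $t\ge1$ for which $y$ is $t$-quiet.

**Lemma 6.3** *If $y$ is $t$-quiet, then $G_\ell(y)\le G_t(y)+115K$ for every $\ell>t$.*

*Proof* We have $|r_j|\le1$ for $j\ge t$, so $S_t(y)=S_\ell(y)=0$. Let $i$ be the lowest common ancestor of $t$ and $\ell$, so that $t\le i<\ell$. The $A$- and $B$-terms of $F_t$ and $F_\ell$ above $i$ coincide. At $i$,

$$
B(p_i,r_i)\le8+\Lambda\omega(p_i)\le8+A(p_i)+\Lambda M^2\le A(p_i)+8+64K .
$$

Below $i$, the $A$- and $B$-terms of $F_t$ are nonnegative. Those of $F_\ell$ involve only coordinates outside $U_{t-1}$, so each is at most $50$. The $\Phi$-terms differ by at most $K+1$ and the linear terms by at most $2$. The total is at most $8+64K+50(K-1)+K+3\le115K$. $\square$

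Let $\ell(y)$ be the first maximizer of $G_\ell(y)$ over $\ell\le t(y)$. By Lemma 6.3,

$$
G_{\ell(y)}(y)\ge\max_{\ell\le N}G_\ell(y)-115K\qquad\text{for every }y. \tag{6.3}
$$

### 6.3 A semi-infinite program in polynomial dimension

For a tolerance $\bar\eta\ge0$, put $D=\lceil K^5(1+\sqrt{\bar\eta})\rceil$. Let $Q$ be a matrix with $2N-2$ unit rows and $D^9$ columns, and let $b_1,\dots,b_N$ be vertices of $V=[0,1]^{3K}$. Call these data *admissible* if the vertices are distinct and distinct rows have inner product at most $D^{-4}$ in absolute value.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for norms at most $1$ and to $0$ for norms at least $2$. On $\mathcal X=B_D(0)\times[-D^2,D^2]$, with variables $(x,s)$ and $y=Qx$, define

$$
f=s,\qquad g=G_1(y)+\sum_{\ell=1}^N\chi\big(4(v-b_\ell)\big)\big(G_\ell(y)-G_1(y)\big)-s. \tag{6.4}
$$

Assume that the data are admissible. At most one cutoff is nonzero at each $v$, so $g+s$ is a convex combination of the $G_\ell$, and $c=\max_\ell G_\ell-s$. The point $(0,41K)$ is feasible by (6.2). The solver returns $b_{\ell(y)}$. Its error is at most $115K$ by (6.3), and its answer is a local maximizer because $G_{\ell(y)}(y)\ge G_1(y)$.

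We next check Assumption 1. By Gershgorin's theorem, the Gram matrix of any $D^4$ or fewer rows has norm at most $2$. For $\|x\|\le2D$, fewer than $8D^2$ coordinates of $Qx$ exceed $1$, since the squares of any $8D^2$ coordinates sum to at most $2\|x\|^2\le8D^2$. Consequently $S_\ell\circ Q$ has a $2$-Lipschitz gradient on $B_{2D}(0)$, and on $B_D(0)$,

$$
\|\nabla(S_\ell\circ Q)(x)\|^2\le4S_\ell(y)\le4D^2,\qquad\|\nabla G_\ell(y)\|_1\le9D^3. \tag{6.5}
$$

To define $g$ outside $\mathcal X$, replace $S_\ell(Qx)$ by $\chi(x/D)S_\ell(Qx)$. On $B_{2D}(0)$, the function $S_\ell\circ Q$ is $O(D^2)$ and its gradient is $O(D)$, so the product has curvature in $[-C,C]$ everywhere. Thus Assumption 1 holds with constants $C_1$, $C_1\Lambda$ and $3D$ in place of $\rho$, $\beta$ and $L$, where $C_1\ge1$ is absolute.

**Lemma 6.4** *There is an absolute constant $c_0\in(0,1]$ such that, for admissible data, every $(c_0/\Gamma,\bar\eta)$-FJ point of (6.4) has $r_{N-1}\ge2$.*

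*Proof* Suppose that $c(x,s)\le\bar\eta$ and $r_{N-1}<2$. By (6.2), $s\ge-K-1-\bar\eta>-D^2$. Take $d$ from Lemma 6.2, and put

$$
d'=Q^{\mathrm T}d-\frac{3K}{D^2}\,x,\qquad u=\big(d',-\tfrac14\big).
$$

If $\|x\|=D$, then $\langle d',x\rangle=\langle d,y\rangle-3K\le0$. So $\langle w,u\rangle\le0$ for every $w\in N_{\mathcal X}(x,s)$. Also $\|u\|\le\sqrt2\|d\|+1\le C\Gamma$.

Let $v$ satisfy $g((x,s),v)\ge-\bar\eta$. Write $g(\cdot,v)=G\circ Q-s$, where $G=F-S$ is the corresponding convex combination of the $G_\ell=F_\ell-S_\ell$. Since $\|QQ^{\mathrm T}d-d\|_\infty\le KD^{-4}$, Lemma 6.2 and (6.5) give

$$
\langle\nabla(G\circ Q)(x),Q^{\mathrm T}d\rangle\le-1+9K/D\le-\tfrac34 .
$$

We have $G(y)\ge s-\bar\eta\ge-K-1-2\bar\eta$ and $F(y)\le41K+K^2D$. Hence $S(y)\le2K^2D+2\bar\eta$. The first inequality in (6.5) passes to convex combinations, so

$$
\frac{3K}{D^2}\big|\langle\nabla(G\circ Q)(x),x\rangle\big|\le\frac{3K}D\Big(K^2+2\sqrt{2K^2D+2\bar\eta}\Big)\le\frac C{\sqrt K}\le\frac14 .
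$$

It follows that both $g(\cdot,v)$ and $f$ have derivative at most $-1/4$ along $u$. Every vector of the form appearing in (2.2) therefore has norm at least $1/(4\|u\|)$. This exceeds $c_0/\Gamma$ for a suitable $c_0$. $\square$

### 6.4 Proof of Theorem 6.1

We hide the coordinates in random directions, following [5,20]. Draw the rows of $Q$ uniformly from the unit sphere and the $b_\ell$ uniformly from the vertices of $V$, all independently. For a uniform unit vector $a\in\mathbf R^m$ and a fixed unit vector $e$, the spherical cap bound [1] states that

$$
\Pr\{|\langle a,e\rangle|>t\}\le2\exp(-mt^2/2).
$$

So the data fail to be admissible with probability at most $4N^2\exp(-D/2)+N^2\cdot N^{-3}\le1/2$.

Consider a *reference run* of the algorithm, in which query $t$ is answered with three changes:

- the terms with $\ell>t$ are omitted from (6.4);
- the terms with $i>t$ are omitted from every $S_\ell$;
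- $t(y)$ is computed as if all coordinates outside $U_{t-1}$ were zero.

The answer then depends only on the query, the rows indexed by $U_t$, and $b_1,\dots,b_t$. Hence query $t$ of the reference run is independent of the rows outside $U_{t-1}$ and of $b_t,\dots,b_N$. We may assume that exactly $N-2$ queries are made, and we regard the output as query $N-1$.

Call the run *good* if, for every $t$, the vector $Qx$ of query $t$ is $t$-quiet and its index $v$, if any, has distance at least $1/2$ from all $b_\ell$ with $\ell>t$. At most one vertex lies at distance less than $1/2$ from a given $v$. By independence, the run fails to be good with probability at most

$$
N\big(4N\exp(-D^7/2)+N\cdot N^{-3}\big)\le2/N .
$$

Suppose that the data are admissible and the reference run is good. Then all omitted terms vanish at the queries together with their gradients, and $t(y)$ is computed correctly. By induction on $t$, the true run equals the reference run. Its output is $(N-1)$-quiet, so $|r_{N-1}|\le1$. By Lemma 6.4, the output is not a $(c_0/\Gamma,\bar\eta)$-FJ point.

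The probability of success conditional on admissibility is thus at most $4/N$. The same bound therefore holds for some fixed admissible data.

It remains to rescale. Put

$$
\bar\varepsilon=\frac{c_0}\Gamma,\qquad\gamma=\frac{C_1\varepsilon}{\rho\bar\varepsilon},\qquad\alpha=\frac{C_1\varepsilon^2}{\rho\bar\varepsilon^2},\qquad\bar\eta=\frac\eta\alpha\le\frac{\rho\eta}{\varepsilon^2}.
$$

Replace $\mathcal X$ by $\gamma\mathcal X$, and each of the functions $\varphi=f$ and $\varphi=g(\cdot,v)$ by $\alpha\varphi(\cdot/\gamma)$. The $(\bar\varepsilon,\bar\eta)$-FJ points correspond exactly to the $(\varepsilon,\eta)$-FJ points of the new problem, whose curvature lies in $[-\rho,\Lambda\rho]$.

For $c_*\le1$ we have $\Lambda\rho\le\beta$ and $K\Gamma^2\le c_*\kappa$ in both cases. The solver error is at most

$$
115K\alpha\le115\,C_1c_0^{-2}c_*\,\sigma\le\sigma
$$

when $c_*$ is small enough. Choosing $\kappa_0$ large makes $K$ as large as required. Finally, the dimensions $D^9+1$ and $3K$, and the ratios $L/\varepsilon=3D/\bar\varepsilon$ and $\rho\Delta/\varepsilon^2=2C_1D^2/\bar\varepsilon^2$, are polynomially bounded as claimed. $\square$

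### 6.5 Impact of the lower-level error on solution accuracy

**Corollary 6.1** *Let $\eta=2\sigma+\varepsilon^2/(50\rho)$, and fix a sufficiently large constant $b$. Consider the problems that satisfy Assumption 1 and (2.3), have a feasible starting point, and have $\beta/\rho$, $L/\varepsilon$ and $\rho\Delta/\varepsilon^2$ at most $\kappa^b$. As $\kappa\to\infty$, the worst-case number of queries needed to find an $(\varepsilon,\eta)$-FJ point is*

$$
2^{\Theta(\rho\sigma/\varepsilon^2)} .
$$

*This holds both for deterministic algorithms and for randomized algorithms that succeed with probability at least $1/2$.*

*Proof* Theorem 5.1 gives the upper bound. For the lower bound, apply Theorem 6.1 with $\beta=\rho\sqrt\kappa$, and note that $\rho\eta/\varepsilon^2=2\kappa+1/50$. $\square$

With an exact solver, Theorem 5.1 solves every problem of this class in a number of queries polynomial in $\kappa$. The exponential cost is therefore caused by the lower-level error.

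The two theorems also determine how accurately the lower level has to be solved. For the tolerance in Corollary 6.1 and a feasible start, a number of queries polynomial in $1/\varepsilon$, $\beta/\rho$, $L/\varepsilon$ and $\rho\Delta/\varepsilon^2$ suffices whenever

$$
\sigma=O\big(\varepsilon^2\log(1/\varepsilon)/\rho\big).
$$

If $\sigma$ exceeds this order by an unbounded factor as $\varepsilon\to0$, no such polynomial bound exists, even one that also depends polynomially on the dimensions. We do not know whether the factor $\ln\kappa$ in Theorem 6.1 can be removed when $\beta=\rho$.
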